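\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\dg}{^\circ}

\title{Minimal angle spread of central sections\\ of the probability simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The angle spread of a set of probability vectors is the largest angle between two of them. We ask how small it can be for a $k$-dimensional section of the probability simplex in $\RR^n$ through the uniform distribution. Bauschke and DiBerardino solved the case $k=1$. We solve the case $k=2$: for every $n\geq5$, the minimizer is a regular pentagon, unique up to permuting the coordinates. We also solve the case of hyperplane sections, and we show that for every $k\leq n-2$ the cosine of the minimal spread lies between $\frac29(1-k/n)^2$ and $(1-k/n)^2$.
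\end{abstract}

\section{Introduction}

In what follows, $n\geq3$, the space $\RR^n$ carries its standard inner product and norm, and
\begin{equation}
\boxed{\;\one:=(1,\ldots,1),\qquad
\Delta:=\{x\in\RR^n_+\mid \scal{x}{\one}=1\},\qquad u:=\tfrac1n\one.\;}
\end{equation}
A \emph{central $k$-section} is a set $S=\Delta\cap(u+E)$, where $E$ is a $k$-dimensional linear subspace of $\one^\perp$. Its \emph{angle spread} is
\begin{equation}
\boxed{\;\theta(S):=\max_{a,b\in S}\measuredangle(a,b)\in[0,\pi/2].\;}
\end{equation}

One distribution $p\neq u$ determines a central $1$-section, that is, a chord through $u$. Bauschke and DiBerardino \cite{BD} proved that the least spread of such a chord is $\arccos\frac{n-2}{n+2}$. In the same way, $k$ distributions in general position determine a central $k$-section. This leads to the problem of finding
\begin{equation}\tag{P}\label{P}
\theta_{n,k}:=\min\{\theta(S)\mid S\text{ is a central $k$-section}\}.
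\end{equation}
The minimum exists because $S$ depends continuously on $E$. Clearly $\theta_{n,n-1}=\pi/2$.

The optimal chord in \cite{BD} is parallel to an edge of $\Delta$, which suggests two candidates for $k=2$. One is the triangle parallel to a face, with $\cos\theta(S)=\frac{n-3}{n+6}$. The other is the square spanned by two disjoint edge directions, with $\cos\theta(S)=\frac{n-4}{n+4}$. For $n\geq5$, neither is optimal. Write $\varphi:=(1+\sqrt5)/2$ for the golden ratio.

\begin{theorem}\label{t:plane}
If $n\geq5$, then
\begin{equation}\label{e:main}
\theta_{n,2}=\arccos\Big(\frac{n-5/\varphi}{n+10/\varphi^2}\Big).
\end{equation}
Up to a permutation of the coordinates, the only minimizer is the regular pentagon whose vertices arise from
\[
\tfrac1n\big(0,\,0,\,\sqrt5/\varphi,\,\sqrt5,\,\sqrt5/\varphi,\,1,\ldots,1\big)
\]
by shifting the first five coordinates cyclically.
\end{theorem}

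Our second result covers all dimensions.

\begin{theorem}\label{t:all}
If $1\leq k\leq n-2$, then
\begin{equation}\label{e:all}
\max\Big\{\frac{n-2k}{n+2k},\ \frac{\lfloor (n-k)^2/4\rfloor}{n^2}\Big\}
\leq\cos\theta_{n,k}\leq\Big(1-\frac kn\Big)^2.
\end{equation}
In particular,
\begin{equation}\label{e:order}
\sqrt{2k/n}\leq\theta_{n,k}\leq2\sqrt{2k/n}
\quad\text{and}\quad
\tfrac29(1-k/n)^2\leq\cos\theta_{n,k}\leq(1-k/n)^2.
\end{equation}
Moreover, $\cos\theta_{n,n-2}=1/(1+(n-1)^2)$, and the minimizers for $k=n-2$ are exactly the sections parallel to a facet.
\end{theorem}

Thus both $\theta_{n,k}$ and $\pi/2-\theta_{n,k}$ are determined up to absolute factors. Since the last assertion gives $\cos\theta_{4,2}=1/10$, the planar problem is solved for every $n$. We do not determine the exact value of $\theta_{n,k}$ for $3\leq k\leq n-3$.

We know of no earlier treatment of \eqref{P} with $k\geq2$. Work on extremal sections of the simplex mostly concerns volume; see the survey \cite{Mar}. Among central hyperplane sections, Webb \cite{Webb} found the largest, and Ambrus and G\'argy\'an \cite{AG} recently showed that the smallest are parallel to a facet. The shortest segment cut from the orthant by a line through a given point is computed in \cite{MN}, and the maximal angle of a fixed cone is studied in \cite{IS}. The classical counterpart of Theorem~\ref{t:all} is the estimate of Kashin \cite{Kas} and Garnaev and Gluskin \cite{GG} for the least diameter of a section of the cross-polytope. In our problem no logarithm appears, and explicit sections attain the right order.

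To prove Theorem~\ref{t:plane}, we describe a section by a tight frame and by the central angles of its sides. Ivanov and Tsiutsiurupa \cite{IT} used such a description for areas of sections of the cube. We then project the corresponding spherical polygon orthogonally onto a plane and apply the inequality behind Reinhardt's perimeter bound \cite{Rei}. What remains is an estimate for functions of one variable, which holds for all $n$ at once.

Section~\ref{s:aux} contains three auxiliary lemmas, and Section~\ref{s:all} proves Theorem~\ref{t:all}. The planar problem is set up in Section~\ref{s:setup}. We estimate the contribution of a single side in Section~\ref{s:side} and add up the contributions in Section~\ref{s:sum}. Two applications follow in Section~\ref{s:app}.

Angles are measured in radians, and $1\dg$ abbreviates $\pi/180$. The sign $\approx$ denotes rounding to the digits shown.

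\section{Auxiliary results}\label{s:aux}

The first lemma is a form of Reinhardt's classical inequality (see \cite{Rei,Dat}). We include a proof for completeness.

\begin{lemma}\label{l:rein}
If a convex polygon $Q$ has diameter at most $D$ and side lengths $l_1,\ldots,l_m$, then
\[
\sum_{i=1}^m\arcsin\frac{l_i}{2D}\leq\frac\pi2.
\]
\end{lemma}

\begin{proof}
The convex polygon $Q-Q$ lies in the disc of radius $D$ about $0$. Its boundary consists of $2m$ nonoverlapping segments, two translates of each side of $Q$. On each segment, erect the perpendicular half-strip pointing outward. The interiors of these half-strips are disjoint, because a point of a half-strip has its foot as its nearest point in $Q-Q$. A half-strip of width $l_i$ contains an arc of the bounding circle whose endpoints are at least $l_i$ apart. This arc has central angle at least $2\arcsin(l_i/(2D))$, and the $2m$ central angles sum to at most $2\pi$.
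\end{proof}

The following constants do not depend on $n$:
\begin{align*}
\rho&:=\tfrac52\sec^2\tfrac\pi5=10/\varphi^2\approx3.81966,
&\sigma&:=\rho\cos^2\tfrac\pi{10}=\tfrac{25-5\sqrt5}{4}\approx3.4549,\\
N&:=\frac{5+\rho}{4\sigma}\approx0.63820,
&B&:=2N\tan^2\tfrac\pi5\,\frac{\cos\frac\pi{10}}{\sin^3\frac\pi{10}}\approx21.7153,\\
\beta&:=1-N\,\frac{1-\frac\pi{10}\cot\frac\pi{10}}{\sin^2\frac\pi{10}}\approx0.77867,
&\gamma&:=\tfrac{3\pi}{20}B\cot^{2/3}\tfrac\pi5\approx12.6619.
\end{align*}
For $0\leq t<\pi/2$, set
\begin{equation}
g(t):=\tfrac5\rho\sec^2t
\quad\text{and}\quad
h(t):=\gamma\tan^{2/3}t-\beta\tan^2t-1.
\end{equation}
The function $g$ is convex, and $g(36\dg)=2$.

\begin{lemma}\label{l:elim}
For all $t,\psi\in(0,\pi/2)$,
\begin{equation}\label{e:elim}
N\frac{\tan^2t}{\sin^2\psi}-\sec^2t+B\psi\geq h(t).
\end{equation}
Moreover, $h(36\dg)=2+B\pi/10$.
\end{lemma}

\begin{proof}
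All coefficients in $\csc^2\psi=\psi^{-2}+\frac13+\frac1{15}\psi^2+\cdots$ are positive, so $\csc^2\psi$ is a convex function of $\psi^{-2}$. Taking the tangent at $\psi_*:=\pi/10$ gives $\csc^2\psi\geq A_1\psi^{-2}+A_0$, where
\[
A_1=\frac{\psi_*^3\cos\psi_*}{\sin^3\psi_*}
\quad\text{and}\quad
A_0=\frac{1-\psi_*\cot\psi_*}{\sin^2\psi_*}.
\]
We have $NA_0=1-\beta$ and $NA_1=\frac12B\psi_*^3\cot^2\frac\pi5$. The AM--GM inequality yields
\[
NA_1\psi^{-2}\tan^2t+\tfrac12B\psi+\tfrac12B\psi\geq\gamma\tan^{2/3}t,
\]
which proves \eqref{e:elim}. Both steps are equalities at $(t,\psi)=(36\dg,18\dg)$. There, the left side of \eqref{e:elim} equals $\frac5\rho\sec^2\frac\pi5+B\pi/10=2+B\pi/10$.
\end{proof}

Let $\ell_0$ and $\ell_1$ be the tangent lines at $36\dg$ of $g$ and $h$, respectively. We also need a third line $\ell$:
\begin{equation}\label{e:lines}
\ell_0(t)\approx0.1740+2.9062\,t,\qquad
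\ell_1(t)\approx0.8942+12.6175\,t,\qquad
\ell(t):=0.43+13.29\,t.
\end{equation}

\begin{lemma}\label{l:lines}
The following hold.
\begin{enumerate}
\item[(i)] The function $h$ is strictly convex on $[30\dg,62\dg]$.
\item[(ii)] On $[15\dg,62\dg]$, we have $h\geq\ell$ and $h\geq\ell_1$. The latter is an equality only at $36\dg$.
\item[(iii)] On $[59\dg,62\dg]$, we have $h-\ell\geq\frac12$ and $g-\ell_0\geq\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): With $x=\tan t$,
\[
h'(t)=(1+x^2)\big(\tfrac{2\gamma}3x^{-1/3}-2\beta x\big),\qquad
\frac{h''(t)}{1+x^2}=-\tfrac{2\gamma}9x^{-4/3}+\tfrac{10\gamma}9x^{2/3}-2\beta-6\beta x^2.
\]
The last expression is concave in $x$ and tends to $-\infty$ as $x\to0^+$. Its values at $t=30\dg$ and $t=62\dg$ are $\approx0.79$ and $\approx2.14$. Hence there is $t_0\in(0,30\dg)$ such that $h$ is concave on $[0,t_0]$ and strictly convex on $[t_0,62\dg]$.

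For the other two parts we use these rounded values:
\[
\begin{array}{c|ccc}
t&15\dg&42\dg&59\dg\\\hline
h(t)&4.2067&10.1753&14.625\\
h'(t)&&13.2898&17.08
\end{array}
\]

(ii): The tangent of $h$ at $42\dg$ is $\approx0.4334+13.2898\,t$, which exceeds $\ell$ on $[0,\pi/2]$. So both claims hold on $[t_0,62\dg]$ by strict convexity. Furthermore, $\ell(15\dg)\approx3.9093$ and $\ell_1(15\dg)\approx4.1975$ are smaller than $h(15\dg)$. If $t_0>15\dg$, concavity therefore gives strict inequalities on $[15\dg,t_0]$.

(iii): By convexity, both differences increase on this interval. It remains to note that $\ell(59\dg)\approx14.115$, $g(59\dg)\approx4.93$, and $\ell_0(59\dg)\approx3.17$.
\end{proof}

\section{Bounding the spread in every dimension}\label{s:all}

Here we prove Theorem~\ref{t:all}. Set $d:=n-k\geq2$. Scaling does not affect angles, so we work with $nS=\RR^n_+\cap(\one+E)$.

\subsection*{The upper bound for the cosine}

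Let $f$ be a vertex of the $k$-dimensional polytope $E\cap[-1,1]^n$. At least $k$ constraints are active at $f$, so $\|f\|^2\geq k$. The points $\one\pm f$ lie in $nS$, and
\[
\scal{\one+f}{\one-f}=n-\|f\|^2\leq d.
\]
A bilinear form attains its minimum over $nS\times nS$ at a pair of vertices. Hence $nS$ has vertices $x,x'$ with $\scal{x}{x'}\leq d$. A vertex of $nS$ has at least $k$ zero coordinates, so at most $d$ nonzero ones, and these sum to $n$. By Cauchy--Schwarz, $\|x\|^2\geq n^2/d$ and $\|x'\|^2\geq n^2/d$. Therefore
\[
\cos\theta(S)\leq\frac{\scal{x}{x'}}{\|x\|\|x'\|}\leq\frac{d^2}{n^2}.
\]

\subsection*{The lower bounds for the cosine}

Write $d=r+r'$. Partition $\{1,\ldots,n\}$ into $r$ singletons and $r'$ further blocks of sizes $n_1,\ldots,n_{r'}\geq1$. Let $E$ consist of the vectors whose sum over each of the $d$ blocks is zero; then $\dim E=k$. A point of $nS$ equals $1$ on each singleton and has sum $n_j$ over the $j$th further block. So all $x,x'\in nS$ satisfy $\scal{x}{x'}\geq r$ and $\|x\|^2\leq r+\sum_jn_j^2$, whence
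\begin{equation}\label{e:block}
\cos\theta(S)\geq\frac{r}{r+\sum_jn_j^2}.
\end{equation}

If $k\leq n/2$, take $r=n-2k$ and $k$ blocks of size two. This gives the bound $\frac{n-2k}{n+2k}$, which is trivial when $k>n/2$.

Next, take $r=\lfloor d/2\rfloor$ and $r'=\lceil d/2\rceil\leq2r$, with sizes $n_j$ that differ by at most one. Their variance is at most $1/4$, so
\[
r'\Big(r+\sum_jn_j^2\Big)\leq rr'+(n-r)^2+\frac{r'^2}{4}
=n^2-r(2n-d)+\frac{r'^2}{4}\leq n^2.
\]
Now \eqref{e:block} gives $\cos\theta(S)\geq rr'/n^2=\lfloor d^2/4\rfloor/n^2$, and \eqref{e:all} is proved.

From \eqref{e:all} we get $\theta_{n,k}^2/2\geq1-\cos\theta_{n,k}\geq k/n$ and $\tan^2(\theta_{n,k}/2)\leq2k/n$. Together with $\lfloor d^2/4\rfloor\geq2d^2/9$, these imply \eqref{e:order}.

\subsection*{Hyperplane sections}

Let $k=n-2$. Then $S=\Delta\cap c^\perp$ for some nonzero $c\in\one^\perp$. Denote the standard unit vectors by $e_j$. If some $c_j$ vanishes, then $e_j$ and $\one-e_j$ are orthogonal nonnegative vectors in $c^\perp$. If $c$ has two positive and two negative coordinates, then $S$ contains two points with disjoint supports. In both cases $\theta(S)=\pi/2$.

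Otherwise, after scaling $c$ and permuting, we have $c_1=-1$, $0<c_2\leq\cdots\leq c_n$, and $c_2+\cdots+c_n=1$. Then $c_2c_3\leq(n-1)^{-2}$, with equality only if $c_2=\cdots=c_n$. The vectors $c_2e_1+e_2$ and $c_3e_1+e_3$ lie in $c^\perp$, so
\[
\cos\theta(S)\leq\frac{c_2c_3}{\sqrt{(1+c_2^2)(1+c_3^2)}}
\leq\frac{c_2c_3}{1+c_2c_3}\leq\frac1{1+(n-1)^2}.
\]
Equality forces $S=\{x\in\Delta\mid x_1=1/n\}$. This section attains the bound, by \eqref{e:block} with $r=r'=1$. Theorem~\ref{t:all} is proved.

\section{Setting up the planar problem}\label{s:setup}

In Sections~\ref{s:setup}--\ref{s:sum}, we have $k=2$ and $n\geq5$. Let $\Theta\in(0,\pi/2)$ be the right side of \eqref{e:main}, and set $s:=\sin(\Theta/2)$. Since $\rho\cos\frac\pi5=5/\varphi$,
\begin{equation}\label{e:s}
\cos\Theta=\frac{n-\rho\cos\frac\pi5}{n+\rho}
\quad\text{and}\quad
s^2=\frac{\sigma}{n+\rho}<\frac12.
\end{equation}

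Let $V$ be an $n\times2$ matrix whose columns are an orthonormal basis of $E$, and let $v_1,\ldots,v_n\in\RR^2$ be its rows. The number $\|v_i\|$ is the length of the projection of $e_i$ onto $E\subseteq\one^\perp$. Hence
\begin{equation}\label{e:frame}
\sum_{i=1}^n\|v_i\|^2=2
\quad\text{and}\quad
\|v_i\|^2\leq1-\frac1n.
\end{equation}
We have $nS=\one+VP$, where
\[
P:=\{y\in\RR^2\mid 1+\scal{v_i}{y}\geq0\text{ for all }i\}
\]
is a convex polygon with $0$ in its interior. Also, $\scal{\one+Vy}{\one+Vy'}=n+\scal{y}{y'}$.

\subsection*{The pentagon}

Consider the frame
\begin{equation}\label{e:pent}
v_i=\sqrt{2/5}\,\big(\cos\tfrac{2\pi i}5,\sin\tfrac{2\pi i}5\big)\quad(i\leq5),
\qquad v_i=0\quad(i>5).
\end{equation}
Here $P$ is a regular pentagon with inradius $\sqrt{5/2}$ and circumradius $\sqrt\rho$. The first five coordinates of a vertex of $nS$ are the numbers $1+\sec\frac\pi5\cos\frac{2\pi j}5$ in cyclic order, so $S$ is the pentagon of Theorem~\ref{t:plane}. By \eqref{e:s}, the largest angle between two vertices of $S$ is $\Theta$. For each $a$, the set $\{x\mid\scal{a}{x}\geq\|a\|\|x\|\cos\Theta\}$ is convex. Applying this in each variable gives $\theta(S)=\Theta$.

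\subsection*{An arbitrary competitor}

From now on, suppose that
\begin{equation}\label{e:hyp}
\boxed{\;\theta(S)\leq\Theta.\;}
\end{equation}
We must show that the frame is \eqref{e:pent}, up to a permutation of the indices and an orthogonal map of $\RR^2$.

Let $y_1,\ldots,y_m$ be the vertices of $P$ in cyclic order, with indices taken modulo $m$. Permute the coordinates so that the side $[y_i,y_{i+1}]$ lies on the line $1+\scal{v_i}{y}=0$ for $i\leq m$. Set
\[
t_i:=\tfrac12\measuredangle(y_i,y_{i+1})\in(0,\pi/2),\qquad
\tau_i:=\frac{\sqrt n}{\|y_i\|},\qquad
w_i:=5\|v_i\|^2.
\]
If $\measuredangle(y_i,y_j)=2t$, then \eqref{e:hyp} gives
\[
\tau_i\tau_j+\cos2t\geq\cos\Theta\sqrt{(1+\tau_i^2)(1+\tau_j^2)}\geq(1-2s^2)(1+\tau_i\tau_j).
\]
Rearranging, we obtain
\begin{equation}\label{e:pair}
1+\tau_i\tau_j\geq\frac{\sin^2t}{s^2}.
\end{equation}

The map $y\mapsto y/\sqrt{n+\|y\|^2}$ is a homeomorphism of $\RR^2$ onto the open unit disc, and it preserves directions. It sends $P$ to the strictly convex set
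\[
\big\{q\ \big|\ \|q\|<1,\ \sqrt{1-\|q\|^2}+\sqrt n\scal{v_i}{q}\geq0\text{ for all }i\big\}.
\]
The images $q_1,\ldots,q_m$ of the vertices lie on the boundary of this set in cyclic order. They are therefore the consecutive vertices of a convex polygon $Q$.

The vector $Vq_i$ is the orthogonal projection onto $E$ of the unit vector in the direction $\one+Vy_i$. By \eqref{e:hyp}, any two of these unit vectors are at most $2s$ apart. So $Q$ has diameter at most $2s$, and we may define
\[
\psi_i:=\arcsin\frac{\|q_{i+1}-q_i\|}{4s}\in(0,\pi/6].
\]
By \eqref{e:frame} and Lemma~\ref{l:rein},
\begin{equation}\label{e:sums}
\sum_{i=1}^mt_i=\pi,\qquad
\sum_{i=1}^mw_i\leq10,\qquad
\sum_{i=1}^m\psi_i\leq\frac\pi2.
\end{equation}

\section{Minimizing the spread (one side at a time)}\label{s:side}

We continue to assume \eqref{e:hyp}, and we fix $i\in\{1,\ldots,m\}$. First we show that even a very short side contributes substantially to the second sum in \eqref{e:sums}.

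\begin{lemma}\label{l:seven}
We have $w_i\geq5/7$.
\end{lemma}

\begin{proof}
Since $\|v_i\|\|y_i\|\geq1$, it suffices to show that $F:=\|y_i\|^2\leq7$. Suppose that $F>7$, and set $f:=Vy_i$. Two coordinates of $f$ equal $-1$, so no coordinate exceeds $\sqrt{F-2}$. Thus $\one+f$ and $\one-f/\sqrt{F-2}$ both lie in $nS$. The cosine of the angle between them is
\[
\frac{n-F/\sqrt{F-2}}{\sqrt{n^2+n\big(F+\frac F{F-2}\big)+\frac{F^2}{F-2}}}
\leq\frac{n-7/\sqrt5}{\sqrt{(n+7)(n+7/5)}},
\]
because $F^2/(F-2)$ and $F+F/(F-2)$ increase for $F\geq7$.

The right side is less than $\cos\Theta$. For $n\geq7$, this follows from $7/\sqrt5>5/\varphi$ and $(n+7)(n+7/5)>(n+\rho)^2$. For $n=5$ and $n=6$, the right side is $\approx0.2133$ and $\approx0.2926$, while $\cos\Theta$ is $\approx0.2165$ and $\approx0.2963$. This contradicts \eqref{e:hyp}.
\end{proof}

\begin{lemma}\label{l:side}
We have $t_i<62\dg$,
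\begin{equation}\label{e:side0}
n\|v_i\|^2\cos^2t_i\geq\tau_i\tau_{i+1},
\end{equation}
and
\begin{equation}\label{e:side}
n\|v_i\|^2\cos^2t_i+1\geq\frac{\sin^2t_i}{4s^2\sin^2\psi_i}.
\end{equation}
Equality in \eqref{e:side} implies $\|y_i\|=\|y_{i+1}\|$.
\end{lemma}

\begin{proof}
The vector $-\sqrt n\,v_i$ has inner products $\tau_i$ and $\tau_{i+1}$ with the unit vectors along $y_i$ and $y_{i+1}$. Decomposing it along and across their bisector gives
\[
n\|v_i\|^2=\Big(\frac{\tau_i+\tau_{i+1}}{2\cos t_i}\Big)^2+\Big(\frac{\tau_i-\tau_{i+1}}{2\sin t_i}\Big)^2,
\]
which implies \eqref{e:side0}.

Write $\tau_i=\sinh(\alpha+\delta)$ and $\tau_{i+1}=\sinh(\alpha-\delta)$. Since $\|q_j\|^{-2}=1+\tau_j^2$, we have
\begin{align*}
n\|v_i\|^2\cos^2t_i&=\sinh^2\alpha\cosh^2\delta+\cosh^2\alpha\sinh^2\delta\cot^2t_i,\\
\frac1{\|q_i\|\|q_{i+1}\|}&=\cosh^2\alpha+\sinh^2\delta.
\end{align*}
Hence
\[
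n\|v_i\|^2\cos^2t_i+1-\frac1{\|q_i\|\|q_{i+1}\|}
=\sinh^2\delta\,\Big(\frac{\cosh^2\alpha}{\sin^2t_i}-2\Big).
\]
This is nonnegative, because \eqref{e:pair} and \eqref{e:s} give
\[
\cosh^2\alpha=1+\tau_i\tau_{i+1}+\sinh^2\delta\geq\frac{\sin^2t_i}{s^2}\geq2\sin^2t_i.
\]
Now \eqref{e:side} and its equality condition follow from
\[
16s^2\sin^2\psi_i=\|q_{i+1}-q_i\|^2
=\big(\|q_{i+1}\|-\|q_i\|\big)^2+4\|q_i\|\|q_{i+1}\|\sin^2t_i.
\]

Finally, insert $n\|v_i\|^2\leq n-1$ and $\sin\psi_i\leq\frac12$ into \eqref{e:side}, and divide by $\cos^2t_i$. This gives $n+\tan^2t_i\geq\frac{n+\rho}{\sigma}\tan^2t_i$. As $\rho>\sigma$, we conclude that $\tan^2t_i<\sigma<\tan^262\dg\approx3.537$.
\end{proof}

The dependence on $n$ can now be absorbed into a convex combination. Set
\[
\lambda:=\frac5n
\quad\text{and}\quad
\omega:=\frac{5+\lambda\rho}{5+\rho}\in(0,1],
\quad\text{so that}\quad
\lambda=\omega-(1-\omega)\frac5\rho.
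\]
Multiplied by $\lambda$, inequality \eqref{e:side} becomes
\begin{equation}\label{e:side2}
w_i\cos^2t_i+\lambda\geq\omega N\frac{\sin^2t_i}{\sin^2\psi_i}.
\end{equation}
Define
\[
C_i:=w_i+\omega B\psi_i,\qquad
H:=\omega h+(1-\omega)g,\qquad
L:=\omega\ell+(1-\omega)\ell_0.
\]

\begin{lemma}\label{l:cost}
The following hold.
\begin{enumerate}
\item[(i)] $C_i\geq H(t_i)$, and equality implies $\|y_i\|=\|y_{i+1}\|$.
\item[(ii)] If $t_i\leq15\dg$, then $C_i\geq L(t_i)+0.22\,\omega$.
\item[(iii)] In every case, $C_i\geq L(t_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Inequality \eqref{e:side2} is equivalent to
\[
w_i\geq\omega\Big(N\frac{\tan^2t_i}{\sin^2\psi_i}-\sec^2t_i\Big)+(1-\omega)g(t_i).
\]
Add $\omega B\psi_i$ and apply Lemma~\ref{l:elim}. The equality condition comes from Lemma~\ref{l:side}.

(ii): By \eqref{e:side2}, $\psi_i\geq\sin\psi_i\geq\sqrt{\omega N/(w_i+\lambda)}\,\sin t_i$. So $C_i\geq\eta(t_i)$, where
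\[
\eta(t):=w_i+\frac{\omega^{3/2}B\sqrt N}{\sqrt{w_i+\lambda}}\,\sin t.
\]
Since $\eta$ is concave on $[0,15\dg]$, it suffices to check $\eta\geq L+0.22\,\omega$ at the endpoints. Lemma~\ref{l:seven} gives
\[
\eta(0)\geq5/7>0.65\geq L(0)+0.22\,\omega.
\]
At $15\dg$, apply the AM--GM inequality to $w_i+\lambda$ and the two halves of the sine term:
\[
\eta(15\dg)\geq3\omega\big(\tfrac14B^2N\sin^215\dg\big)^{1/3}-\lambda
\geq5.14\,\omega-\lambda=4.14\,\omega+(1-\omega)\tfrac5\rho.
\]
This is enough, because $\ell(15\dg)+0.22<4.13$ and $\ell_0(15\dg)<1<5/\rho$.

(iii): For $t_i\leq15\dg$, use (ii). For $15\dg<t_i<62\dg$, use (i), Lemma~\ref{l:lines}(ii), and $g\geq\ell_0$.
\end{proof}

\section{Minimizing the spread (concluded)}\label{s:sum}

By \eqref{e:sums} and Lemma~\ref{l:elim},
\begin{equation}\label{e:budget}
\sum_{i=1}^mC_i\leq10+\omega B\frac\pi2=5H(36\dg).
\end{equation}
Since $L$ is affine and the $t_i$ sum to $\pi$,
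\[
\sum_{i=1}^mL(t_i)=5L(36\dg)+(m-5)L(0)=10+(13.29\pi-7.85)\,\omega+(m-5)L(0).
\]
Here $B\pi/2\approx34.1103$ and $13.29\pi-7.85\approx33.9018$. Subtraction gives
\begin{equation}\label{e:excess}
\sum_{i=1}^m\big(C_i-L(t_i)\big)\leq0.21\,\omega+(5-m)L(0),
\quad\text{where}\quad0<L(0)\leq0.43.
\end{equation}
Every term on the left is nonnegative, by Lemma~\ref{l:cost}(iii). We also record that, by Lemma~\ref{l:lines},
\begin{equation}\label{e:bonus}
H-L\text{ is convex on }[30\dg,62\dg]
\quad\text{and}\quad
H-L\geq\tfrac12\text{ on }[59\dg,62\dg].
\end{equation}

\subsection*{Excluding triangles}

Let $m=3$. As each $t_i<62\dg$, all three angles lie in $(56\dg,62\dg)$, and their mean is $60\dg$. By Lemma~\ref{l:cost}(i), \eqref{e:bonus}, and Jensen's inequality, the left side of \eqref{e:excess} is at least $1.5$. The right side is at most $1.07$, a contradiction.

\subsection*{Excluding quadrilaterals}

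Let $m=4$. Suppose first that $t_j+t_{j+1}\geq118\dg$ for some $j$. Both angles then lie in $(56\dg,62\dg)$, and their mean is at least $59\dg$. As above, these two sides contribute at least $1$ to the left side of \eqref{e:excess}. The right side is at most $0.64$, so this cannot happen.

Therefore $A:=t_1+t_2$ and $A':=t_2+t_3$ both lie in $(62\dg,118\dg)$. Because the four angles sum to $\pi$,
\[
\sin A\sin A'=\cos t_1\cos t_3+\cos t_2\cos t_4\geq2\Big(\prod_{i=1}^4\cos t_i\Big)^{1/2}.
\]
We now use \eqref{e:frame}, then \eqref{e:side0} with the AM--GM inequality, and finally \eqref{e:pair} for the two diagonals:
\[
2n\geq\sum_{i=1}^4n\|v_i\|^2
\geq4\Big(\prod_{i=1}^4\frac{\tau_i}{\cos t_i}\Big)^{1/2}
\geq8\Big(\frac{\tau_1\tau_3}{\sin^2A}\cdot\frac{\tau_2\tau_4}{\sin^2A'}\Big)^{1/2}
\geq8\Big(\frac1{s^2}-\csc^262\dg\Big).
\]
But $s^{-2}=(n+\rho)/\sigma>0.289\,n+1.105$ and $\csc^262\dg<1.283$. It follows that $0.039\,n<0.178$, which is false for $n\geq5$.

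\subsection*{Five or more sides}

We are left with $m\geq5$. The right side of \eqref{e:excess} is now at most $0.21\,\omega$. So Lemma~\ref{l:cost}(ii) shows that every $t_i$ exceeds $15\dg$.

Let $L_1:=\omega\ell_1+(1-\omega)\ell_0$ be the tangent of $H$ at $36\dg$. By \eqref{e:lines}, $L_1(0)>0$. Combining \eqref{e:budget}, Lemma~\ref{l:cost}(i), and Lemma~\ref{l:lines}(ii), we obtain
\[
5H(36\dg)\geq\sum_{i=1}^mC_i\geq\sum_{i=1}^mH(t_i)\geq\sum_{i=1}^mL_1(t_i)
=5H(36\dg)+(m-5)L_1(0).
\]
Hence $m=5$, and all three inequalities are equalities. The third gives $t_i=36\dg$ for all $i$, and the second gives $\|y_1\|=\cdots=\|y_5\|$. So $P$ is a regular pentagon centred at $0$. The first gives $w_1+\cdots+w_5=10$. Thus $\|v_i\|^2=2/5$ for $i\leq5$, and $v_i=0$ for $i>5$ by \eqref{e:frame}.

Up to an orthogonal map of $\RR^2$, which does not change $E$, the frame is therefore \eqref{e:pent}. This proves Theorem~\ref{t:plane}.

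\begin{remark}
Pentagons also improve the first lower bound in \eqref{e:all} in higher dimensions. If $5j\leq n$, place a copy of \eqref{e:pent} on each of $j$ disjoint sets of five coordinates. The resulting polytope $nS$ is a product of $j$ pentagons. Its vertices have squared norm $n+10j/\varphi^2$ and mutual inner products at least $n-5j/\varphi$. Hence
\[
\cos\theta_{n,2j}\geq\frac{n-5j/\varphi}{n+10j/\varphi^2}>\frac{n-4j}{n+4j}.
\]
\end{remark}

\section{Two applications}\label{s:app}

\subsection*{Euclidean diameter}

Theorem~\ref{t:plane} also settles the corresponding problem for distances.

\begin{corollary}
If $n\geq5$, then the least Euclidean diameter of a central $2$-section of $\Delta$ is
\[
\frac{\sqrt{25-5\sqrt5}}{n},
\]
and it is attained by the pentagon of Theorem~\ref{t:plane}.
\end{corollary}

\begin{proof}
In the notation of Section~\ref{s:setup}, $\operatorname{diam}S=\frac1n\operatorname{diam}P$. For $n'\geq n$, appending zero rows to $V$ gives a central $2$-section in $\RR^{n'}$ with the same polygon $P$. Apply Theorem~\ref{t:plane} to that section. By \eqref{e:s}, there are $y,y'\in P$ such that the unit vectors along $(1,y/\sqrt{n'})$ and $(1,y'/\sqrt{n'})$ are at least $2\sqrt{\sigma/(n'+\rho)}$ apart. Projection onto the unit ball is nonexpansive, so
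\[
\operatorname{diam}P\geq2\sqrt{\frac{\sigma n'}{n'+\rho}}.
\]
Letting $n'\to\infty$ gives $\operatorname{diam}P\geq2\sqrt\sigma=\sqrt{25-5\sqrt5}$. For \eqref{e:pent}, the diameter of $P$ is $2\sqrt\rho\cos\frac\pi{10}=2\sqrt\sigma$.
\end{proof}

\subsection*{Several priors}

The experiment described in \cite[Section~7]{BD} requires a target distribution at a fixed angle from a participant's prior. The target is chosen on the line through that prior and $u$. If it may instead be an affine combination of $u$ and several priors, the same argument gives the following guarantee.

\begin{corollary}
Let $1\leq k\leq n-2$, let $u,p_1,\ldots,p_k\in\Delta$ be affinely independent, and let $S$ be the intersection of their affine hull with $\Delta$. Then for every $p\in S$ there is $q\in S$ with
\[
\measuredangle(p,q)=\tfrac12\theta_{n,k}\geq\sqrt{\frac{k}{2n}}.
\]
\end{corollary}

\begin{proof}
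Choose $a,b\in S$ with $\measuredangle(a,b)\geq\theta_{n,k}$. By the triangle inequality for angles, one of them makes an angle of at least $\theta_{n,k}/2$ with $p$. The segment from $p$ to that point contains a suitable $q$, by continuity. The inequality is part of \eqref{e:order}.
\end{proof}

\end{document}
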